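# A data-adaptive mechanism for linear queries under local differential privacy, and the rounds it requires

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a mechanism for linear queries under local differential privacy (LDP) that adapts to the dataset as well as to the workload. It competes with an oracle that sees the data, announces any one true linear inequality about it, and runs the best LDP mechanism for the datasets satisfying that inequality. For every workload and every dataset of $N$ users, $r$ rounds of interaction suffice to match the oracle's squared error within a factor $\tilde O(N^{1/(r+1)})$, up to the error of a single query. We also prove that every $r$-round mechanism loses a factor $N^{\Omega(1/r)}/r$, already on marginals. Hence $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient to adapt to the data with polylogarithmic loss.

## 1. Introduction

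In the local model of differential privacy, users randomize their own records before anyone else sees them. The resulting error is large, so a mechanism should exploit whatever structure its task has. For linear queries, there can be structure in the workload and structure in the data.

Workload structure is well understood. McKenna, Maity, Mazumdar and Miklau [24] optimize a strategy matrix for the given queries, and factorization norms describe the achievable error [13, 27]. But these unbiased mechanisms gain almost nothing on easy data. In the experiments of [24], the optimized mechanism's error on real datasets is within one percent of its worst case. Nikolov and Tang [27] show that this kind of uniformity is inherent in unbiased non-interactive mechanisms.

Real data is often far from the worst case. Most combinations of attribute values never occur, and a strategy tuned to those that do can be much more accurate. In the central model, data-dependent mechanisms exploit such structure [17, 18, 23]. A footnote in [24] observes that prior knowledge of the data could also guide a local strategy. The curator, however, has no such knowledge and can acquire it only through private reports.

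We ask whether one mechanism can do as well as if it had this knowledge, for every workload and dataset, and how much interaction that takes. We answer both questions for privacy budgets $\epsilon\le1$.

**Contributions.**

- We define a benchmark for each dataset. It is the minimax error of the best mechanism, possibly biased and interactive, that is promised one linear inequality about the data. The inequality can encode the exact support, a bound on outliers, or a moment condition (Section 3).
- We give an $r$-round mechanism that is within a factor $\tilde O((\epsilon^2N)^{1/(r+1)})$ of this benchmark plus the error of one query. The guarantee holds for all workloads and datasets, including when no individual record is frequent enough to be identified (Section 4 and Theorem 5.5).
- We prove that the exponent $\Theta(1/r)$ is optimal. The lower bound holds for marginals, and for an oracle that reveals only the support (Theorem 5.6).

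## 2. Background and Problem Setup

Throughout, $C$ denotes a sufficiently large absolute constant. Norms are Euclidean for vectors and Frobenius for matrices. Proofs are in Appendix A.

### 2.1 Input Data and Workload

There are $N$ users, with types $u_1,\dots,u_N$ in a domain $\mathcal U$ of size $n$. The data vector $x$ counts the users of each type. A workload is a matrix $W\in\mathbb R^{p\times n}$. We write $w_u$ for its column $u$, and the goal is to estimate $Wx/N$. We assume $0<\epsilon\le1$ and $\epsilon^2N\ge1$, and set

$$\Delta=\max_{u,v}\|w_u-w_v\|>0,\qquad \sigma=\frac1{\epsilon\sqrt N},\qquad L=\log_2(2nN).$$

Let $K$ be the largest power of two not exceeding $1/\sigma$.

### 2.2 Local Differential Privacy

A *strategy matrix* $Q$ has finitely many rows, and $Q_{o,u}$ is the probability that a user of type $u$ responds $o$.

**Definition 2.1 (Interactive mechanism).** An $r$-round mechanism $\mathcal M$ first draws a public random seed. In each round it assigns a strategy matrix to every user, as a function of the seed and the responses of earlier rounds, and all users respond. Its output $\hat y$ is a function of the seed and the transcript of responses.

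The mechanism is *$\epsilon$-LDP* if, for every seed, changing one user's type changes the probability of each transcript by a factor of at most $e^\epsilon$. Its error is

$$\mathrm{Err}(\mathcal M,x)=\mathbb E\,\|\hat y-Wx/N\|^2,$$

maximized over orderings of the users with data vector $x$.

A user may speak in every round, and only the total privacy loss is constrained. The following is immediate, because a prefix of a private transcript is private.

**Proposition 2.2 (Product form).** *Fix the seed and a possible transcript $\tau$ of the first $s$ rounds. Then $\Pr[\tau\mid u_1,\dots,u_N]=\prod_if_i(u_i)$, where $f_i$ is the entrywise product of the strategy rows selected by user $i$'s responses. Each $f_i$ is positive and satisfies $\max f_i\le e^\epsilon\min f_i$.*

### 2.3 Two Standard Tools

The first tool is a one-bit form of the randomizers in [5, 10].

**Proposition 2.3 (Vector query).** *Let $(\phi_u)_{u\in\mathcal U}$ be vectors of norm at most $1$, and let $\epsilon'\le1$. There is a one-round $\epsilon'$-LDP mechanism that returns $\sum_u(x_u/N)\phi_u+z$, where $\mathbb Ez=0$ and*

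$$\Pr\big[\,|\langle z,v\rangle|>s/(\epsilon'\sqrt N)\,\big]\le2e^{-s^2/C}$$

*for every $s>0$ and every fixed $v$ with $\|v\|\le1$.*

The second is a penalized form of non-negative least squares (NNLS), the post-processing step of [24, 26].

**Proposition 2.4 (NNLS).** *Let $y=\sum_ut_u\phi_u+z$, where $t\ge0$ and $|\langle z,\phi_u\rangle|\le\eta$ for all $u$. If $\hat t\ge0$ minimizes $\|\sum_u\hat t_u\phi_u-y\|^2+2\eta\|\hat t\|_1$, then*

$$\Big\|\sum_u(\hat t_u-t_u)\phi_u\Big\|^2\le4\eta\|t\|_1 .$$

## 3. Competing with an Oracle

No mechanism can match the best mechanism for each single dataset, since that one simply outputs the answer. We therefore limit what the competitor is told.

**Definition 3.1 (Promise).** A *promise* is a nonempty set of $N$-user data vectors of the form $H=\{x:c^Tx\le c_0\}$. Define

$$\mathrm{OPT}(H)=\inf_{\mathcal M}\max_{x\in H}\mathrm{Err}(\mathcal M,x),\qquad \mathrm{OPT}(x)=\min_{H\ni x}\mathrm{OPT}(H).$$

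The infimum is over all $\epsilon$-LDP mechanisms, with any number of rounds.

The promise is chosen after seeing $x$, and no privacy is charged for it.

**Example 3.2 (Support and outliers).** Let $c$ be the indicator of the types absent from $x$, and let $c_0=0$. The oracle then reveals the exact set of distinct records. With $c$ the indicator of $\mathcal U\setminus S$ and $c_0=\beta N$, it promises that all but a $\beta$ fraction of users lie in $S$.

**Example 3.3 (Moments).** Let $c_u=\|\Sigma^{-1/2}(w_u-v)\|^k$. The oracle then reveals a center, a shape and a bound on the $k$th moment. With $c_u=\mathrm{dist}(w_u,E)^2$, it reveals a subspace $E$ near the data.

**Problem 3.4 (Data adaptation).** Given $W,\epsilon,N$ and $r$, design an $r$-round $\epsilon$-LDP mechanism that minimizes

$$\mathrm{Ratio}(\mathcal M)=\max_x\frac{\mathrm{Err}(\mathcal M,x)}{\mathrm{OPT}(x)+\sigma^2\Delta^2}.$$

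The term $\sigma^2\Delta^2$ is the order of the error of randomized response on one scalar query with range $\Delta$. Some additive term is necessary, because $\mathrm{OPT}(x)=0$ when all users share a type.

**Remark 3.5.** The oracle cannot be allowed two inequalities. If the entries of $c$ are distinct powers of $N+1$, the value of $c^Tx$ determines $x$, and the benchmark would vanish everywhere.

## 4. The Subspace Mechanism

In this section and in Sections 5.1 and 5.2, we subtract one column of $W$ from all columns and rescale, so that $\|w_u\|\le\Delta=1$. This does not change the ratio. Write $\theta=x/N$.

A vector query is accurate when its vectors span few dimensions. NNLS is accurate when the vectors are short or belong to few users. Our mechanism learns to split each $w_u$ into pieces of these two kinds.

**Definition 4.1 (Levels).** Let $\{0\}=E_0\subseteq E_1\subseteq\dots\subseteq E_J\subseteq\mathbb R^p$ be subspaces, with orthogonal projections $P_j$. The *level* $j(u)$ of a type is the largest $j\le J$ such that

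$$\mathrm{dist}(w_u,E_i)^2\le2^{-i}\quad\text{for all } i\le j.$$

The *level-$j$ residual* and the *potential* are

$$a_u^j=2^{j/2}(I-P_j)w_u\cdot\mathbf 1[j(u)=j],\qquad \Phi=\sum_u\theta_u2^{-j(u)}.$$

Each residual has norm at most $1$, and by telescoping,

$$w_u=\sum_{j<j(u)}(P_{j+1}-P_j)w_u+\sum_{j\le J}2^{-j/2}a_u^j.\tag{1}$$

We assume $r\le L$, and otherwise use $\lfloor L\rfloor$ rounds. Every vector query below has budget $\epsilon/(2L^3)$, and NNLS uses $\eta=CL^{7/2}\sigma$.

> **Algorithm 1: Subspace mechanism**
>
> In parallel for each $T\in\{1,2,4,\dots,K\}$, set $J=\log_2(K/T)$ and $E_0=\dots=E_J=\{0\}$.
>
> **Rounds $1,\dots,r-1$ (learning).**
> 1. For each $j<J$, query the matrices $a_u^j(a_u^j)^T$ and apply NNLS. Call the fitted matrix $\hat\Sigma_j$.
> 2. Let $F_j$ be the span of the top $\min(p,2^{j+1}T)$ eigenvectors of $\hat\Sigma_j$.
> 3. Replace each $E_i$ by $E_i+\sum_{j<i}F_j$, and recompute the levels.
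>
> **Round $r$ (measurement).**
>
> 4. For each $j<J$, query $2^{j/2}(P_{j+1}-P_j)w_u\cdot\mathbf 1[j(u)>j]$ and apply $P_{j+1}-P_j$ to the answer.
> 5. For each $j\le J$, query $a_u^j$ and take the NNLS fit.
> 6. Let $\hat y_T$ be the sum of the estimates from steps 4 and 5, each multiplied by $2^{-j/2}$.
> 7. Query the scalar $2^{-j(u)}$ to obtain an estimate $\hat\Phi_T$ of the final potential $\Phi_T$.
>
> **Output** $\hat y_T$, projected onto the unit ball, for the $T$ that minimizes $\eta T+\hat\Phi_T$.

There are at most $2L^3$ vector queries, so the mechanism is $\epsilon$-LDP by composition, and each user sends at most $2L^3$ bits. The computation consists of convex quadratic programs and linear algebra of polynomial size. The mechanism is not given a promise and does not search for one.

## 5. Theoretical Results

We first show that a useful promise forces the columns of $W$ to lie near low-dimensional subspaces. We then show that Algorithm 1 finds comparable subspaces. Finally, we show that no mechanism can adapt in substantially fewer rounds.

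### 5.1 Geometry of a Promise

Both of our lower-bound arguments use the following form of the van Trees inequality [15]. Its use for interactive LDP follows [2].

**Lemma 5.1 (Estimation bound).** *Let $\alpha>0$, and suppose $\theta^\xi=\theta^0+\alpha\sum_{l=1}^k\xi_l\nu_l$ is a probability vector for every $\xi\in[-1,1]^k$. Suppose that $\sum_l\langle\nu_l,f\rangle^2\le h\|f\|_\infty^2$ for all $f$. Draw the $\xi_l$ independently with density $\cos^2(\pi\xi_l/2)$, and draw the users i.i.d. from $\theta^\xi$. Then every estimate $\hat\xi$ computed by an $\epsilon$-LDP mechanism satisfies, for every $G\succeq0$,*

$$\mathbb E\,(\hat\xi-\xi)^TG(\hat\xi-\xi)\ge\frac{(\operatorname{tr}G^{1/2})^2}{\pi^2k+h\alpha^2/\sigma^2}.$$

**Lemma 5.2 (Promises yield subspaces).** *Every promise can be written as $H=\{x:c^Tx\le N\}$ with $\min_uc_u=0$. Put*

$$\Lambda=440\,\big(\mathrm{OPT}(H)/\sigma^2+1\big).$$

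*For every power of two $k\le K$, there is a subspace $E_k^*$ of dimension at most $2k$ such that*

$$\mathrm{dist}(w_u,E_k^*)^2\le\Lambda\Big(\frac1k+\frac{2c_u}K\Big)\quad\text{for all }u\in\mathcal U.$$

### 5.2 Competitive Ratio

Call a run of Algorithm 1 *good* if the noise $z$ of each query satisfies $|\langle z,v\rangle|\le\eta$ for the following test vectors $v$:

- in steps 1 and 5, the queried vectors;
- in step 4, an orthonormal basis of $E_{j+1}\cap E_j^\perp$;
- in step 7, the scalar $1$.

**Lemma 5.3 (Measurement error).** *A run is good with probability at least $1-1/N$. In a good run, the output has squared error at most*

$$24L^2\eta\,\min_T\,(\eta T+\Phi_T).$$

It remains to make the potential small for a small value of $T$. Each learning round shrinks it geometrically.

**Lemma 5.4 (Progress).** *Let $x\in H$, and let $\Lambda$ be as in Lemma 5.2. Suppose $\ell\ge2$ and $T\ge4\ell\Lambda$. In a good run, each learning round for this $T$ changes the potential from $\Phi$ to*

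$$\Phi'\le\Phi/\ell+34\,\ell L\eta T.$$

Balancing $\ell$ against the number of rounds gives our first main result.

**Theorem 5.5 (Upper bound).** *For every workload and every $r\ge1$, the subspace mechanism $\mathcal M$ satisfies, on every dataset $x$,*

$$\mathrm{Err}(\mathcal M,x)\le C\log^{10}(2nN)\cdot(\epsilon^2N)^{1/(r+1)}\cdot\big(\mathrm{OPT}(x)+\sigma^2\Delta^2\big).$$

Thus one mechanism competes with the minimax mechanisms for all supports, all outlier bounds and all moment conditions at once.

### 5.3 Lower Bound

Our second main result shows that the factor $N^{\Theta(1/r)}$ is unavoidable.

**Theorem 5.6 (Lower bound).** *Let $r,b\ge1$ be integers and let $2^{-b}\le\epsilon\le1$. Let $W$ be the workload of all $b$-way marginals on $256b$ attributes with $2^{4000r}$ values each. There is an $N$ with $2^{rb}\le N\le2^{Crb}$ for which every $r$-round $\epsilon$-LDP mechanism has*

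$$\mathrm{Ratio}(\mathcal M)\ge\frac{2^{b/6}}{Cr}.$$

*This holds even if the only promises allowed are bounds on the support.*

Here $n=N^{\Theta(1)}$ and $2^{b/6}=N^{\Omega(1/r)}$. The proof constructs a distribution with an easy support that, for $r$ rounds, is indistinguishable from a hard distribution.

**Parameters.** Set

$$t=8b,\qquad d=32t,\qquad q=2^{4000r},\qquad A=2^{3d},\qquad Z=2(4A)^r.$$

Identify the attribute values with $\mathbb F_2^{4000r}$. The workload has $m=\binom db$ marginals and $p=mq^b$ cells. Let $\mathcal X$ be the set of characters of $\mathcal U$ that depend on exactly $b$ attributes, and let $D=|\mathcal X|=m(q-1)^b$. Take $N=\lceil D^3Z^2/\epsilon^2\rceil$.

Draw $\xi\in[-1,1]^{\mathcal X}$ as in Lemma 5.1, and define

$$\rho(u)=1+\frac1D\sum_{\chi\in\mathcal X}\xi_\chi\chi(u)\in[0,2].$$

This is a hard density for marginals, and it is spread over the whole domain. We move it onto a small set using the following function. Let $\mathcal B\subset\{\pm1\}^d$ be the set of vectors with fewer than $t$ entries equal to $-1$.

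**Lemma 5.7 (Hiding function).** *There is a function $\psi:\{\pm1\}^d\to[-A,A]$ that equals $1$ outside $\mathcal B$ and has no Fourier coefficients of degree less than $t$.*

**The construction.** Draw independent colorings $\kappa_1,\dots,\kappa_r$. Each assigns an independent uniform sign to every (attribute, value) pair. Let $\kappa_j(u)\in\{\pm1\}^d$ list the colors of the $d$ values of $u$, and put

$$\psi_j(u)=\psi(\kappa_j(u)),\qquad B_j(u)=\mathbf 1[\kappa_j(u)\in\mathcal B].$$

For $0\le s\le r$, define

$$g_s=\rho+\sum_{j=1}^s(4A)^{r-j+1}\,\psi_1\cdots\psi_{j-1}B_j,\qquad g=g_r-\psi_1\cdots\psi_r\,\rho.\tag{2}$$

Fix a type $u_*$. In the lower bound, $\theta$ and $\theta_s$ denote the distributions proportional to $g/n+Z\mathbf 1_{u_*}$ and $g_s/n+Z\mathbf 1_{u_*}$.

The last term of $g$ cancels $\rho$ wherever all the $B_j$ vanish. The sum restores non-negativity. Its $j$th term carries the factor $\psi_{j-1}$, which hides that term from a mechanism that has not yet learned $\kappa_{j-1}$.

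**Lemma 5.8 (Hard distributions).** *We have $g\ge0$ and $0\le g_s\le Z$. The distribution $\theta$ is supported on*

$$S=\{u_*\}\cup\{u:B_j(u)=1\text{ for some }j\}.$$

*Moreover, fix $s\ge1$, a function $f:\mathcal U\to[-1,1]$, and all variables other than $\kappa_s$. Then*

$$\mathbb E_{\kappa_s}|\langle\theta-\theta_s,f\rangle|\le\delta:=2Aq^{-t/2}.$$

**Lemma 5.9 (One coloring per round).** *Fix an $\epsilon$-LDP mechanism. Let $\mathbb P_s$ be the joint law of $\xi$, the colorings, the seed and the first $s$ rounds, when users are drawn i.i.d. from $\theta$. Define $\mathbb Q_s$ in the same way with users drawn from $\theta_s$. Then*

$$\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le e^3sN\delta.$$

An $r$-round mechanism therefore behaves as if its users came from $\theta_r$, which still contains all of $\rho$. Combining the two theorems determines the number of rounds.

**Corollary 5.10 (Round complexity).** *Fix $\epsilon\in(0,1]$. For every workload, $O(\log N/\log\log N)$ rounds achieve ratio $O(\log^{11}(nN))$. Conversely, for every fixed $k\ge1$ and infinitely many $N$, there is a marginal workload with $n=N^{\Theta(1)}$ on which ratio $\log^k(nN)$ requires $\Omega_k(\log N/\log\log N)$ rounds.*

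## 6. Related Work

Workload adaptation in the local model is studied in [3, 5, 13, 24, 27]. The error guarantees there are governed by the workload on the whole domain. The closest starting point is [24], whose squared-error objective we keep. Nikolov and Tang [27] prove optimality on each dataset among unbiased non-interactive mechanisms. Our competitors may be biased and interactive, and are tailored to the data.

Huang, Liang and Yi [19] introduced a benchmark based on the support of the dataset, and Dick et al. [9] study one based on its subsets. The estimator of [19], which extends to the local model, adapts to the diameter of the data and loses a factor polynomial in the dimension. Duchi and Ruan [12] develop local minimax theory for LDP. Chen, Kairouz and Özgür [6] use two rounds to adapt to a histogram under communication constraints. In the central model, Dagan et al. [8] adapt to anisotropic covariance. We know of no earlier mechanism that competes with every linear promise on every workload.

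Several ingredients of Algorithm 1 are known. Splitting a workload into a low-dimensional part and a remainder handled by least squares is due to Nikolov, Talwar and Zhang [26] and Nikolov [25], who compute the split from the workload alone. The maximum-volume step in Lemma 5.2 parallels their spectral lower bounds. Repeated private preconditioning appears in Kamath et al. [21]. What we add is the passage from an arbitrary promise to subspaces, and the level structure that learns them in few rounds.

Interaction does not improve the minimax rates of many standard estimation tasks [2, 11]. It does help for masked parity [22], large-margin learning [7], hypothesis selection [16] and structured sparse estimation [1]. Joseph, Mao and Roth [20] separate $r$ from $r+1$ rounds using pointer chasing. Our lower bound concerns squared error on ordinary marginals, and its exponent is matched up to a constant by a general-purpose mechanism. Hiding a random coloring behind vanishing low-degree Fourier coefficients comes from [14, 28]. The geometrically decreasing weights in (2) resemble arguments for decision lists [4].

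## 7. Conclusion

Under local differential privacy, one mechanism can adapt to both the workload and the data, and the cost of doing so in $r$ rounds is a factor $N^{\Theta(1/r)}$, up to logarithms. The constants in our upper and lower exponents do not match. We have not optimized the logarithmic factors or evaluated the mechanism empirically. The exact exponent for each $r$, and the case $\epsilon\gg1$, remain open.

## Appendix A. Missing Proofs

**Proof of Proposition 2.3.** The seed contains a fresh standard Gaussian vector $\gamma_i$ for each user. User $i$ sends a sign $s_i$ with mean

$$\tanh(\epsilon'/2)\,\|\phi_{u_i}\|\operatorname{sign}\langle\gamma_i,\phi_{u_i}\rangle.$$

This is $\epsilon'$-LDP. Return

$$\frac{\sqrt{\pi/2}}{N\tanh(\epsilon'/2)}\sum_is_i\gamma_i.$$

The estimate is unbiased because $\|\phi\|\,\mathbb E[\gamma\operatorname{sign}\langle\gamma,\phi\rangle]=\sqrt{2/\pi}\,\phi$. The variables $s_i\langle\gamma_i,v\rangle$ are independent, and each has the absolute value of a Gaussian with variance at most $1$. The tail bound is the standard one for sums of subgaussian variables. ∎

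**Proof of Proposition 2.4.** Comparing the objective at $\hat t$ and at $t$ gives

$$\Big\|\sum_u(\hat t_u-t_u)\phi_u\Big\|^2\le2\sum_u(\hat t_u-t_u)\langle z,\phi_u\rangle+2\eta(\|t\|_1-\|\hat t\|_1).$$

The first term on the right is at most $2\eta(\|t\|_1+\|\hat t\|_1)$. ∎

**Proof of Lemma 5.1.** Fix the seed. By Proposition 2.2, a transcript $\tau$ has probability $\prod_i\langle\theta^\xi,f_i\rangle$ given $\xi$. The gradient in $\xi$ of the joint log-density of $(\xi,\tau)$ is $Y=Y_0+\sum_{i=1}^NY_i$. Here $Y_0$ comes from the prior and has $\mathbb E\|Y_0\|^2=\pi^2k$, and

$$Y_{i,l}=\alpha\,\frac{\langle\nu_l,f_i\rangle}{\langle\theta^\xi,f_i\rangle}.$$

Each $\nu_l$ sums to zero. For $i\ne i'$,

$$\mathbb E[Y_{i,l}Y_{i',l}\mid\xi]=\alpha^2\sum_{u_1,\dots,u_N}\nu_l(u_i)\nu_l(u_{i'})\prod_{j\ne i,i'}\theta^\xi(u_j)\sum_\tau\Pr[\tau\mid u_1,\dots,u_N]=0.$$

The same computation gives $\mathbb E[Y_i\mid\xi]=0$, so $Y_0,\dots,Y_N$ are orthogonal.

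Rescale $f_i$ to take values in $[1,e^\epsilon]$, which does not change $Y_i$. In the numerator we may subtract the midpoint of this interval from $f_i$. Since $(e^\epsilon-1)/2\le\epsilon$, we get $\|Y_i\|^2\le h\alpha^2\epsilon^2$. Hence $\mathbb E\|Y\|^2\le\pi^2k+h\alpha^2/\sigma^2$.

The prior vanishes on the boundary, so integration by parts gives $\mathbb E[(\hat\xi-\xi)Y^T]=I$. Thus $\operatorname{tr}G^{1/2}=\mathbb E[Y^TG^{1/2}(\hat\xi-\xi)]$. Apply Cauchy–Schwarz and average over the seed. ∎

**Proof of Lemma 5.2.** Since $\sum_ux_u=N$, we can shift $c$ so that its minimum is $0$, attained at a type $v_0$. The new $c_0$ is non-negative because $H$ is nonempty. If $c_0>0$, rescale so that $c_0=N$. If $c_0=0$, rescale so that every positive $c_u$ exceeds $N$, and then replace $c_0$ by $N$.

Let $S_k=\{u:c_u\le K/k\}$. We claim that for each $k\le K$, some subspace $G_k$ of dimension at most $k$ satisfies

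$$\mathrm{dist}(w_u,G_k)^2\le\Lambda/k\quad\text{for all }u\in S_k.\tag{3}$$

*Choice of the subspace.* Choose $v_1,\dots,v_k\in S_k$ to maximize the volume spanned by the vectors $w_{v_l}-w_{v_0}$. If that volume is zero, the columns indexed by $S_k$ span at most $k$ dimensions and (3) holds.

Otherwise, let $\lambda$ be the least distance from one of these $k$ vectors to the span of the other $k-1$. By maximality, every $w_u-w_{v_0}$ with $u\in S_k$ is within $\lambda$ of that span. Let $G_k$ be generated by that span and $w_{v_0}$. It suffices to show that $k\lambda^2\le\Lambda$.

The Gram matrix $G$ of the $k$ vectors has $(G^{-1})_{ll}\le\lambda^{-2}$ for all $l$. Convexity of $s\mapsto s^{-1/2}$, applied to the eigenvalues of $G^{-1}$, gives $\operatorname{tr}G^{1/2}\ge k\lambda$.

*A hard prior.* Put $\alpha=1/(4K)\in[\sigma/4,\sigma/2]$ and

$$\nu_l=\mathbf 1_{v_l}-\mathbf 1_{v_0},\qquad\theta^\xi=\mathbf 1_{v_0}+\alpha\sum_l(1+\xi_l)\nu_l.$$

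Lemma 5.1 applies with $h=4k$. Project the output of any mechanism $\mathcal M$ onto the convex set $\{W\theta^\xi:\xi\in[-1,1]^k\}$, obtaining $W\theta^{\hat\xi}$. Then

$$\mathbb E\|W\theta^{\hat\xi}-W\theta^\xi\|^2\ge\frac{\alpha^2k^2\lambda^2}{11k}\ge\frac{\sigma^2k\lambda^2}{176}.$$

*Comparison with the promise.* The number of sampled users whose type is not $v_0$ has, given $\xi$, mean and variance at most $kN/(2K)$. The sampled data vector can leave $H$ only if this number exceeds $kN/K$. By Chebyshev's inequality, that has probability at most $2K/(kN)$. The convex set has diameter at most $k/(2K)$, so this event contributes at most $1/(2N)$ to the expectation.

On the other event we use the guarantee of $\mathcal M$ and the bound $\mathbb E\|Wx/N-W\theta^\xi\|^2\le1/N$. Therefore

$$\frac{\sigma^2k\lambda^2}{176}\le2\max_{x\in H}\mathrm{Err}(\mathcal M,x)+\frac5{2N}.$$

Taking the infimum over $\mathcal M$ and using $1/N\le\sigma^2$ proves (3).

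*Combining scales.* Let $E_k^*=G_1+G_2+G_4+\dots+G_k$. There are three cases.

- If $c_u\le K/k$, use (3).
- If $K/k<c_u\le K$, use (3) for the largest power of two not exceeding $K/c_u$. The squared distance is at most $2\Lambda c_u/K$.
- If $c_u>K$, use $\|w_u\|^2\le1\le\Lambda$. ∎

**Proof of Lemma 5.3.** For $j<J$, at all times,

$$\dim E_{j+1}\le r\sum_{i\le j}2^{i+1}T\le4L2^jT\le4LN.$$

Hence there are $(nN)^{O(1)}$ test vectors. Each is fixed before its query is made. Proposition 2.3 with $s=C\sqrt L$ and a union bound show that the run is good with probability at least $1-1/N$.

Consider a good run, fix $T$, and use decomposition (1). The errors from step 4 are mutually orthogonal. After scaling, their total squared norm is at most

$$\sum_{j<J}2^{-j}\eta^2\cdot4L2^jT\le4L^2\eta^2T.$$

Let $\mu_j$ be the fraction of users at level $j$. Apply Proposition 2.4 with $t$ equal to $\theta$ restricted to that level. The $j$th scaled error from step 5 has squared norm at most $4\eta2^{-j}\mu_j$, so the sum of these errors has squared norm at most $4L\eta\Phi_T$. Thus

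$$\|\hat y_T-W\theta\|^2\le8L^2\eta(\eta T+\Phi_T).$$

Since $|\hat\Phi_T-\Phi_T|\le\eta$ and $T\ge1$, the selected $T$ minimizes $\eta T+\Phi_T$ up to a factor $3$. The final projection does not increase the error. ∎

**Proof of Lemma 5.4.** Levels and subspaces refer to the start of the round, unless primed. Fix $j<J$ and put $k=2^jT\le K$. Let $\mu_j$ be the fraction of users at level $j$, and let $\Sigma_j=\sum_u\theta_ua_u^j(a_u^j)^T$. Proposition 2.4 gives $\|\hat\Sigma_j-\Sigma_j\|\le2\sqrt{\eta\mu_j}$.

Let $\hat P$ project onto $F_j$, and let $P^*$ project onto $(I-P_j)E_k^*$. Both have rank at most $2k$. Since $\hat\Sigma_j\succeq0$, the projection $\hat P$ maximizes $\langle P,\hat\Sigma_j\rangle$ among projections of rank at most $2k$. Therefore

$$\langle P^*-\hat P,\Sigma_j\rangle\le\langle P^*-\hat P,\Sigma_j-\hat\Sigma_j\rangle\le4\sqrt{k\eta\mu_j}.$$

For $u$ at level $j$, put $e_u=2^{-j}\|(I-\hat P)a_u^j\|^2$. We have $2^{-j}\|(I-P^*)a_u^j\|^2\le\mathrm{dist}(w_u,E_k^*)^2$, so Lemma 5.2 gives

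$$\sum_{j(u)=j}\theta_ue_u\le\frac\Lambda T2^{-j}\mu_j+\frac{2\Lambda}K\sum_{j(u)=j}\theta_uc_u+4\sqrt{\eta T\,2^{-j}\mu_j}.\tag{4}$$

Subspaces only grow, so the new level $j'$ of $u$ is at least $j$. If $j'<J$, then $E'_{j'+1}\supseteq E_j+F_j$, and hence

$$2^{-j'-1}<\mathrm{dist}(w_u,E'_{j'+1})^2\le e_u.$$

In either case $2^{-j'}\le T/K+2e_u$. Types already at level $J$ contribute $2^{-J}=T/K$.

Now sum (4) over $j$, using $c^T\theta\le1$ and Cauchy–Schwarz:

$$\Phi'\le\frac TK+\frac{4\Lambda}K+\frac{2\Lambda}T\Phi+8\sqrt{\eta TL\Phi}.$$

The first two terms total at most $2T/K\le4\eta T$. The third is at most $\Phi/(2\ell)$. The last is at most $\Phi/(2\ell)+32\ell L\eta T$. ∎

**Proof of Theorem 5.5.** Replacing $r>L$ by $\lfloor L\rfloor$ changes the claimed bound by a factor of at most $2$. Choose $H\ni x$ attaining $\mathrm{OPT}(x)$, and set $\ell=2\sigma^{-1/(r+1)}$. Then $\ell^{1-r}\le\ell^2\sigma$. Consider a good run.

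If $4\ell\Lambda\le K$, take the least power of two $T\ge4\ell\Lambda$. The potential starts at most $1$, so Lemma 5.4 gives

$$\Phi_T\le\ell^{1-r}+68\,\ell L\eta T.$$

Otherwise take $T=1$, for which $\Phi_T\le1<4\ell\Lambda/K\le8\ell\Lambda\sigma$.

In both cases $\eta T+\Phi_T\le CL\eta\ell^2\Lambda$. By Lemma 5.3, the squared error is at most $CL^{10}\ell^2\sigma^2\Lambda$. Runs that are not good add at most $4/N\le4\sigma^2$ to the expectation. Substitute the values of $\ell$ and $\Lambda$, and undo the normalization. ∎

**Proof of Lemma 5.7.** For $R\subseteq[d]$, let $z^R$ be the vector whose $-1$ entries are exactly $R$. Let $P$ be a multilinear polynomial of degree less than $t$. Expanding it in the variables $(1-z_l)/2$ by Möbius inversion shows that its mean on the cube is

$$\mathbb EP=\sum_{|I|<t}2^{-|I|}\sum_{R\subseteq I}(-1)^{|I\setminus R|}P(z^R)=\sum_{|R|<t}\lambda_RP(z^R).$$

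The coefficients $\lambda_R$ do not depend on $P$, and $|\lambda_R|\le2^d$. Put $\psi(z^R)=1-2^d\lambda_R$ for $|R|<t$, and $\psi=1$ elsewhere. Then $\mathbb E[\psi P]=0$ and $|\psi|\le1+4^d\le A$. ∎

**Proof of Lemma 5.8.** If all $B_j(u)$ vanish, then all $\psi_j(u)=1$. In that case $g(u)=0$ and $g_s(u)=\rho(u)$.

Otherwise, let $j$ be the first index with $B_j(u)=1$. In the sum in (2), the earlier terms vanish and the $j$th equals $V=(4A)^{r-j+1}$. For $i>j$, the $i$th term has absolute value at most $4^{j-i}V$, and these bounds sum to at most $V/3$. Also $|\psi_1\cdots\psi_r\rho|\le2A^{r-j+1}\le V/2$. This proves non-negativity.

At every type, the $i$th term has absolute value at most $4^{1-i}(4A)^r$, so $g_s\le Z$. The same bounds show that for $s\ge1$,

$$g-g_s=\psi_sh_s,$$

where $|h_s|\le Z$ and $h_s$ does not depend on $\kappa_s$.

The Fourier expansion of $\psi$ gives

$$\mathbb E_{\kappa_s}[\psi_s(u)\psi_s(v)]=\sum_{|I|\ge t}\hat\psi(I)^2\,\mathbf 1[u_I=v_I].$$

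For independent uniform $u,v$, the indicator has mean $q^{-|I|}$. So every fixed $F$ with $|F|\le Z$ satisfies

$$\mathbb E_{\kappa_s}\Big(\frac1n\sum_u\psi_s(u)F(u)\Big)^2\le Z^2A^2q^{-t}.\tag{5}$$

Let $Z_s\in[Z,2Z]$ be the normalizing constant of $\theta_s$. Then

$$Z_s\langle\theta-\theta_s,f\rangle=\tfrac1n\langle g-g_s,f\rangle-\tfrac1n\langle g-g_s,\mathbf 1\rangle\,\langle\theta,f\rangle.$$

Use $|\langle\theta,f\rangle|\le1$, and apply (5) with $F=h_sf$ and with $F=h_s$. ∎

**Proof of Lemma 5.9.** We use induction on $s$, starting from $\mathbb P_0=\mathbb Q_0$. Rescale the factors $f_i$ of the first $s$ rounds to have maximum $1$, so that they take values in $[1/e,1]$. Then

$$\frac{d\mathbb Q_s}{d\mathbb P_s}=\prod_i\frac{\langle\theta_s,f_i\rangle}{\langle\theta,f_i\rangle}\ge1-e\sum_i|\langle\theta-\theta_s,f_i\rangle|.$$

It follows that

$$\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le\mathbb E_{\mathbb P_s}\min\Big\{1,\ e\sum_i|\langle\theta-\theta_s,f_i\rangle|\Big\}.$$

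Condition on $\xi$, the colorings, the seed and the first $s-1$ rounds. The seed and those rounds determine user $i$'s next strategy matrix $Q^i$. They also determine the factor $f_{i,o}$ that results from each possible response $o$.

Each nonzero row of $Q^i$ is a ratio of two factors from Proposition 2.2, so its entries differ by a factor of at most $e^{2\epsilon}$. Hence response $o$ has conditional probability at most $e^2Q^i_{o,u_*}$. By concavity, the conditional expectation of the minimum above is at most

$$X=\min\Big\{1,\ e^3\sum_i\sum_oQ^i_{o,u_*}|\langle\theta-\theta_s,f_{i,o}\rangle|\Big\}.$$

Since $0\le X\le1$,

$$\mathbb E_{\mathbb P_{s-1}}X\le\mathrm{TV}(\mathbb P_{s-1},\mathbb Q_{s-1})+\mathbb E_{\mathbb Q_{s-1}}X.$$

The distribution $\theta_{s-1}$ does not involve $\kappa_s$. So under $\mathbb Q_{s-1}$, the coloring $\kappa_s$ is independent of all the other variables, including the transcript. Lemma 5.8 now gives $\mathbb E_{\mathbb Q_{s-1}}X\le e^3N\delta$. ∎

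**Proof of Theorem 5.6.** The parameters satisfy

$$2^{rb}\le N\le2^{2313rb}q^{3b},\qquad \delta\le2^{769b}q^{-4b}.$$

Since $q^b=2^{4000rb}$, we have $e^3rN\delta\le1/96$. Draw $\xi$ and the colorings, and then draw a dataset $x$ of $N$ i.i.d. users from $\theta$. We compare the expected error of a given $r$-round mechanism $\mathcal M$ with that of the oracle.

*The mechanism's error.* Condition on the colorings. The function $\rho$ has mean $1$, so the normalizing constant $Z_r\in[Z,2Z]$ of $\theta_r$ does not depend on $\xi$. Hence

$$\theta_r=\theta^0+\alpha\sum_\chi\xi_\chi\frac\chi n,\qquad\alpha=\frac1{DZ_r},\qquad\frac D4\le\frac{\alpha^2}{\sigma^2}\le2D,$$

where $\theta^0$ depends only on the colorings. By Bessel's inequality, Lemma 5.1 applies with $h=1$.

For $y\in\mathbb R^p$ and a character $\chi$ on the attribute set $I$, put $y[\chi]=\sum_\beta\chi(\beta)y_{I,\beta}$, where $\beta$ ranges over the cells of that marginal. Then $(Wv)[\chi]=\langle v,\chi\rangle$ for every $v$, and Parseval's identity gives

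$$\sum_{\chi\in\mathcal X}y[\chi]^2\le q^b\|y\|^2.\tag{6}$$

Let $\hat\xi_\chi$ be $(\hat y[\chi]-\langle\theta^0,\chi\rangle)/\alpha$, clipped to $[-1,1]$. Lemma 5.1 with $G$ the identity gives $\mathbb E_{\mathbb Q_r}\|\hat\xi-\xi\|^2\ge D/12$. This loss never exceeds $4D$, so Lemma 5.9 gives $\mathbb E_{\mathbb P_r}\|\hat\xi-\xi\|^2\ge D/24$. Thus, with users drawn from $\theta$,

$$\mathbb E\sum_\chi\big(\hat y[\chi]-\langle\theta_r,\chi\rangle\big)^2\ge\frac{\alpha^2D}{24}\ge\frac{\sigma^2D^2}{96}.$$

Write each difference as

$$(\hat y-Wx/N)[\chi]+\langle x/N-\theta,\chi\rangle+\langle\theta-\theta_r,\chi\rangle.$$

The second term has mean square at most $1/N\le\sigma^2$. By Lemma 5.8, the third has mean square at most $2\delta\le\sigma^2$. Using (6) for the first,

$$3q^b\,\mathbb E\,\mathrm{Err}(\mathcal M,x)\ge\frac{\sigma^2D^2}{96}-6\sigma^2D\ge\frac{\sigma^2D^2}{192}.$$

Therefore

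$$\mathbb E\,\mathrm{Err}(\mathcal M,x)\ge\frac{\sigma^2mp}{576}\,(1-1/q)^{2b}.\tag{7}$$

*The oracle's error.* The oracle promises that the support lies in $S$. Call a cell *marked* if it contains $u_*$, or if some $\kappa_j$ gives color $-1$ to at most $b/4$ of its $b$ values. By Hoeffding's inequality, the expected number of marked cells is at most

$$p\,(q^{-b}+re^{-b/8})\le2rp\,e^{-b/8}.$$

Every type lies in exactly $m$ cells. If $B_j(u)=1$, then fewer than $d/32$ of the values of $u$ have color $-1$ under $\kappa_j$. An unmarked cell containing $u$ must use more than $b/4$ of those attributes. By a union bound, the fraction of marginals that do so is at most $2^b32^{-b/4}\le e^{-b/8}$. So every $u\in S$ lies in at most $me^{-b/8}$ unmarked cells.

The oracle's mechanism makes two vector queries, each with budget $\epsilon/2$:

- the marked part of $w_u$, divided by $\sqrt m$;
- the unmarked part of $w_u$, divided by $\sqrt{me^{-b/8}}$, and replaced by zero if $u\notin S$.

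By Proposition 2.3, each coordinate of each answer has variance $O(\sigma^2)$. Rescale, sum over coordinates, and note that $\Delta^2=2m$. This gives

$$\mathbb E\big[\mathrm{OPT}(x)+\sigma^2\Delta^2\big]\le Cr\sigma^2mp\,e^{-b/8}.\tag{8}$$

The ratio of $\mathcal M$ is at least the quotient of (7) and (8). Finally, $(1-1/q)^2e^{1/8}\ge2^{1/6}$. ∎

**Proof of Corollary 5.10.** For the upper bound, take $r=\lceil\log N/\log\log N\rceil$ in Theorem 5.5.

For the lower bound, let $r\to\infty$ and take $b=\lceil12(k+1)\log_2r\rceil$ in Theorem 5.6. Then $\epsilon\ge2^{-b}$ for large $r$. Both $\log n$ and $\log N$ are $\Theta_k(r\log r)$, so $r=\Theta_k(\log N/\log\log N)$. Every mechanism with at most $r$ rounds has ratio at least $r^{2k+1}/C$, which exceeds $\log^k(nN)$ for large $r$. ∎

## References

1. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. COLT, 2022.
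2. L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.
3. R. Bassily. Linear queries estimation with local differential privacy. AISTATS, 2019.
4. R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
5. J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.
6. W.-N. Chen, P. Kairouz, A. Özgür. Pointwise bounds for distribution estimation under communication constraints. NeurIPS, 2021.
7. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
8. Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.
9. T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML, 2023.
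10. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
11. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
12. J. Duchi, F. Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. *Annals of Statistics*, 2024.
13. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
14. V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
15. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
16. S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. COLT, 2020.
17. M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS, 2012.
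18. M. Hay, A. Machanavajjhala, G. Miklau, Y. Chen, D. Zhang. Principled evaluation of differentially private algorithms using DPBench. SIGMOD, 2016.
19. Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS, 2021.
20. M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.
21. G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
22. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.
23. C. Li, M. Hay, G. Miklau, Y. Wang. A data- and workload-aware algorithm for range queries under differential privacy. *PVLDB*, 2014.
24. R. McKenna, R. K. Maity, A. Mazumdar, G. Miklau. A workload-adaptive mechanism for linear queries under local differential privacy. *PVLDB*, 2020. arXiv:2002.01582.
25. A. Nikolov. An improved private mechanism for small databases. ICALP, 2015.
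26. A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
27. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.
28. A. Sherstov. The pattern matrix method. *SIAM J. Computing*, 2011.
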